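# Compact versus noncompact approximations of Choquet integrals: a threshold near $k=2l$ for $k$-additive $l$-monotone capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesca, Minoux and Perny gave compact LP formulations for maximizing Choquet integrals with respect to $l$-monotone, $(l+1)$-additive capacities. For every fixed $l\ge2$, we determine up to a single value how far the order of additivity $k$ can be raised when semidefinite constraints and a constant approximation ratio are allowed. On $n$ criteria, a ratio depending only on $l$ is achieved by a linear formulation of size $O(n^l)$ when $k\le 2l-1$, and by a semidefinite one of size $O(n^l)$ when $k=2l$. For $k\ge 2l+2$, a probabilistic construction gives capacities for which every linear or semidefinite formulation has size at least $2^{n^{\varepsilon}}$, even with ratio $(\log n)^{\varepsilon}$, where $\varepsilon>0$ depends on $l$. The same size bound holds for exact extended formulations of their cores, which answers a question of Grabisch and Tiwary negatively for all $k\ge2l+2$. It also holds for exact formulations of the minimization problem for some 6-additive submodular capacities. The case $k=2l+1$ is left open.

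*Keywords:* Choquet integral; $k$-additive capacity; Extended formulation; Semidefinite programming; Core

## 1. Introduction

This paper studies which Choquet integrals can be optimized by mathematical programs of polynomial size. We consider capacities on $n$ criteria which are $k$-additive and $l$-monotone, for fixed $k$ and $l\ge2$. Such a capacity is described by $O(n^k)$ Möbius masses. Its Choquet integral is concave and can be maximized over a polyhedron in polynomial time by the ellipsoid algorithm. A *compact formulation* would replace that algorithm by polynomially many constraints, to which any linear or integrality constraints on the decisions can be added.

Lesca, Minoux and Perny [12] obtained exact compact LP formulations, named (CF1)–(CF3), which cover $k$-additive belief functions and the case $k\le l+1$. For $l=2$, the latter is equivalent to minimizing the Lovász extension of a cubic submodular function. Grabisch and Tiwary [8] gave formulations of size $O(n^k)$ for the core when $k\le l+1$. For $k\ge l+2$ they proved exponential lower bounds for the *cone* of all $k$-additive $l$-monotone games, and asked whether the core of each individual game still has a compact formulation. Without a restriction on $k$, large lower bounds are known from matroids, both by counting [14] and by explicit construction [13].

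The main contribution of this paper is to show that, for approximate formulations, the transition occurs near $k=2l$. For every fixed $l\ge2$, and for maximization over nonnegative vectors, we prove the following.

| Order of additivity | Result |
|---|---|
| $k\le 2l-1$ | Every capacity has a linear formulation of size $O(n^l)$ with constant ratio. |
| $k=2l$ | Every capacity has a semidefinite formulation of size $O(n^l)$ with constant ratio. |
| $k\ge 2l+2$ | Some capacities require linear and semidefinite size $2^{n^{\varepsilon}}$, even with ratio $(\log n)^{\varepsilon}$. |

The constants depend only on $l$. The last line also excludes exact compact formulations, so the question of [8] has a negative answer whenever $k\ge2l+2$. In particular, no fixed order of monotonicity can replace the total monotonicity of belief functions in the results of [12]. We do not decide the case $k=2l+1$, nor the existence of exact compact formulations for $l+2\le k\le 2l+1$.

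The lower bound rests on a new construction of capacities, combined with existing methods for bounding the size of semidefinite programs. The passage from sums of squares to such bounds is due to Lee, Raghavendra and Steurer [11]. The use of noise in this passage is due to Kothari and Lin [10], and was developed by Pelleriti and Pokutta [13]. We prove the version of their method that we need.

Section 2 fixes the definitions. Section 3 constructs the capacities and proves the lower bound (Theorem 1). Section 4 presents the two compact formulations and bounds their ratio (Theorem 2).

## 2. Definitions and basic properties

Let $E=[n]=\{1,\dots,n\}$. A *capacity* is a nondecreasing set function $v$ on $E$ with $v(\emptyset)=0$ and $v(E)=1$. Our statements are invariant under scaling, so we ignore the last condition in the proofs. We identify $v$ with its multilinear polynomial
$$v(u)=\sum_{A\subseteq E}m(A)\,u_A,\qquad u_A=\prod_{i\in A}u_i,$$
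whose coefficients are the *Möbius masses*. It is *$k$-additive* if its degree is at most $k$. Write
$$\partial_Iv(u)=\sum_{A\supseteq I}m(A)\,u_{A\setminus I}.$$
By [4] and multilinearity, $v$ is nondecreasing and *$l$-monotone* exactly when
$$\partial_Iv(u)\ge0\qquad\text{for all }u\in[0,1]^n\text{ and }1\le|I|\le l. \tag{1}$$
It suffices to check (1) at 0–1 points. If $m(S)=0$ for $|S|<l$, it also suffices to check $|I|=l$, by descending induction on $|I|$.

The *Choquet integral* of $x\in\mathbb R^n_+$ is
$$C_v(x)=\int_0^\infty v(\{i:x_i\ge t\})\,dt.$$
A vector $y$ *dominates* $v$ if $y(S)=\sum_{i\in S}y_i\ge v(S)$ for all $S\subseteq E$. The *core* consists of the dominating vectors with $y(E)=v(E)$.

**Property 2.1** (see [6]). *If $x_1\ge\dots\ge x_n\ge 0$, then $C_v(x)=\sum_i x_i\,(v([i])-v([i-1]))$. If $y$ dominates $v$, then $C_v(x)\le y^Tx$ on $\mathbb R^n_+$. If $v$ is 2-monotone, the set of dominating vectors is the sum of the core and $\mathbb R^n_+$.*

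A set has a *description of size $r$* if it is a projection of the solution set of linear equations and one linear matrix inequality of order $r$. Several matrix inequalities can be placed on a diagonal, so a system of $r$ linear inequalities is a special case. The coefficients are arbitrary real numbers.

**Definition 1.** A *formulation of $C_v$ with ratio $\gamma$* is a description of a set $P\subseteq[0,1]^n\times\mathbb R$ such that, for $x\in[0,1]^n$,
$$z\le C_v(x)\ \Longrightarrow\ (x,z)\in P\ \Longrightarrow\ z\le\gamma\,C_v(x).$$
It is *exact* if $\gamma=1$.

Given any solution set $X\subseteq[0,1]^n$, a maximizer of $z$ subject to $(x,z)\in P$ and $x\in X$ has Choquet value at least $1/\gamma$ times the optimum.

A *factorization of order $r$* of a nonnegative matrix $M$ is an identity $M(\alpha,\beta)=\operatorname{tr}(Y(\alpha)Z(\beta))$ with positive semidefinite $r\times r$ matrices $Y(\alpha)$, $Z(\beta)$.

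**Property 2.2** ([18,7,2]). *Let $P$ have a description of size $r$. Take finitely many points of $P$ and finitely many affine functions which are nonnegative on $P$. The matrix of values of these functions at these points has a factorization of order $r+1$.*

**Property 2.3** ([3]). *If $M$ has a factorization of order $r$ and entries at most $\Delta$, then it has one of order $r$ whose factors all have operator norm at most $\sqrt{r\Delta}$.*

**Property 2.4** (Grothendieck's inequality, see [1]). *If $|a^TGa'|\le b$ for all $a,a'\in\{\pm1\}^n$, then $\sum_{s,t}G_{st}Y_{st}\le2b\max_sY_{ss}$ for every $Y\succeq0$.*

## 3. Capacities requiring large scale (noncompact) formulations

In this section $l\ge2$ is fixed and $k=2l+2$.

**Theorem 1.** *There is $\varepsilon=\varepsilon(l)>0$ such that, for every sufficiently large $n$, some $(2l+2)$-additive $l$-monotone capacity $v$ on $n$ criteria has the following properties.*

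*(i) Every formulation of $C_v$ with ratio at most $(\log n)^\varepsilon$ has size at least $2^{n^\varepsilon}$.*

*(ii) Every description of the core of $v$ has size at least $2^{n^\varepsilon}$.*

The proof uses two families of sets of criteria. The sets $A_\alpha$ have a large capacity per element, whereas all subsets of the sets $B_\beta$ have a small one. A formulation must therefore certify that no $A_\alpha$ is almost contained in a $B_\beta$. We show that this has no small certificate.

### 3.1. An inconsistent linear system

Let $q$ be a large integer. Asymptotic notation refers to $q\to\infty$. Let $R$ be the largest power of 2 not exceeding $(\log q)^{1/(2k+3)}$, and put $D=2R^{2k+1}$. We may assume $R\ge k$.

Let $\mathbb F$ be the field with $R$ elements, and let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For $\delta\in\mathbb F^l$ put
$$\varphi(\delta)=\sum_{\chi\in\mathbb F^l\setminus\{0\}}\psi(\langle\chi,\delta\rangle)=\begin{cases}R^l-1&\text{if }\delta=0,\\-1&\text{otherwise.}\end{cases}$$
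Let $H$ be a set of $Dq$ objects, called *edges*. Unless stated otherwise, averages $\mathbb E$ are uniform.

**Proposition 1.** *For large $q$ there are $D$-to-one maps $\pi_1,\dots,\pi_k:H\to[q]$ and vectors $c_e\in\mathbb F^l$ $(e\in H)$ such that:*

*(i) every $S\subseteq H$ with $|S|\le\sqrt q$ satisfies $\sum_{j=1}^k(|S|-|\pi_j(S)|)\le\frac54|S|$;*

*(ii) for all $\chi\in\mathbb F^l\setminus\{0\}$ and all $f_1,\dots,f_k:[q]\to[-1,1]$,*
$$\Big|\mathbb E_e\,\psi(\langle\chi,c_e\rangle)\prod_{j=1}^kf_j(\pi_j(e))\Big|\le R^{-k}.$$

**Proof.** Choose the maps and the vectors independently and uniformly.

For (i), fix $S$ of size $t\le\sqrt q$ and expose its $kt$ images one by one. Each repeats an earlier image under the same map with conditional probability at most $tD/(Dq-t)\le2t/q$. Hence some set of size $t$ violates (i) with probability at most
$$\binom{Dq}{t}2^{kt}(2t/q)^{5t/4}\le\big(2^{k+3}Dq^{-1/8}\big)^t.$$
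The sum over $t\ge1$ tends to 0.

For (ii), multilinearity allows us to assume that the $f_j$ take values $\pm1$. The signs $\psi(\langle\chi,c_e\rangle)$ are independent and unbiased. By Hoeffding's inequality, (ii) fails with probability at most $R^l2^{kq}\cdot2\exp(-Rq)$, which also tends to 0. □

Let $\mathcal U$ be the family of $(l+2)$-element subsets of $[k]$. We use (ii) in the following form. Let $U\in\mathcal U$, and let $X_{j,u}$ ($j\in U$, $u\in[q]$) be sets with at most $R$ elements each. For every map $\xi$ from their union to $\mathbb F^l$ and every $\delta_0\in\mathbb F^l$,
$$\Big|\mathbb E_e\sum_{(i_j)\in\prod_{j\in U}X_{j,\pi_j(e)}}\varphi\Big(c_e+\delta_0+\sum_{j\in U}\xi(i_j)\Big)\Big|\le1. \tag{2}$$
Indeed, for each of the fewer than $R^l$ characters in $\varphi$, the sum over $(i_j)$ splits into $l+2$ factors bounded by $R$, and $R^lR^{l+2}R^{-k}=1$.

Choose distinct $\zeta_1,\dots,\zeta_k\in\mathbb F$ and put $g_j=(1,\zeta_j,\dots,\zeta_j^{l-1})\in\mathbb F^l$. Our system has unknowns in $\mathbb F$, indexed by
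$$V=\{(U,j,u):U\in\mathcal U,\ j\in U,\ u\in[q]\}.$$
It has one vector equation for each $(U,e)\in\mathcal U\times H$:
$$(Ls)_{U,e}:=\sum_{j\in U}s_{U,j,\pi_j(e)}\,g_j=c_e .$$
We abbreviate it as $Ls=c$. The next proposition says that squares of low degree cannot refute it. The argument is that of Grigoriev [9] and Schoenebeck [15].

**Proposition 2.** *There is a linear functional $\mathcal L$ on the real functions of $s\in\mathbb F^V$, with $\mathcal L(1)=1$, such that:*

*(i) $\mathcal L(f^2)\ge0$ whenever $f$ is a sum of functions of at most $\sqrt q/8$ unknowns each;*

*(ii) for any set of at most $\sqrt q/2$ equations, $\mathcal L$ takes the value 1 on the indicator that all of them hold.*

**Proof.** For $\chi\in(\mathbb F^l)^{\mathcal U\times H}$ and $\omega\in\mathbb F^V$, let $|\chi|$ and $|\omega|$ be the numbers of nonzero components. Let $L^*$ be the transpose of $L$. We claim that
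$$|\chi|\le\sqrt q\ \Longrightarrow\ |L^*\chi|\ge|\chi|/2. \tag{3}$$
Different sets $U$ involve disjoint unknowns, so fix $U$ and let $S=\{e:\chi_{U,e}\ne0\}$. A nonzero polynomial of degree less than $l$ has at most $l-1$ roots. Thus at least $3|S|$ pairs $(e,j)\in S\times U$ have $\langle\chi_{U,e},g_j\rangle\ne0$. By Proposition 1(i), at most $\frac52|S|$ pairs have $\pi_j(e)=\pi_j(e')$ for another $e'\in S$. The remaining pairs give distinct nonzero components of $L^*\chi$. This proves (3).

The characters $\psi_\omega(s)=\psi(\langle\omega,s\rangle)$ form a basis. Set $\mathcal L(\psi_\omega)=\psi(\langle\chi,c\rangle)$ if $\omega=L^*\chi$ with $|\chi|\le\sqrt q/2$, and $\mathcal L(\psi_\omega)=0$ otherwise. Such a $\chi$ is unique by (3). The indicator in (ii) is the average of $\psi(\langle\chi,Ls-c\rangle)$ over all $\chi$ supported on the given equations, so (ii) follows.

For $|\omega|,|\omega'|\le\sqrt q/8$, write $\omega\sim\omega'$ if $\omega+\omega'=L^*\chi$ with $|\chi|\le\sqrt q/2$. Suppose that $\chi$ and $\chi'$ witness $\omega\sim\omega'$ and $\omega'\sim\omega''$. By (3), $|\chi+\chi'|\le2|\omega+\omega''|\le\sqrt q/2$, so $\chi+\chi'$ witnesses $\omega\sim\omega''$. Hence $\sim$ is an equivalence relation.

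Choose a representative $\omega_0$ in each class, and put $\epsilon_\omega=\mathcal L(\psi_{\omega+\omega_0})$ for $\omega\sim\omega_0$. Then $\mathcal L(\psi_\omega\psi_{\omega'})$ equals $\epsilon_\omega\epsilon_{\omega'}$ within a class and 0 between classes. For $f=\sum_\omega\hat f(\omega)\psi_\omega$ as in (i), we obtain
$$\mathcal L(f^2)=\sum_{\text{classes }C}\Big(\sum_{\omega\in C}\epsilon_\omega\hat f(\omega)\Big)^2\ge0.\qquad\square$$

### 3.2. Construction of the capacity

**Sites and criteria.** A *site of type* $j\in[k]$ is a tuple $p=(j,(u_U)_{U\ni j})$, where $U$ ranges over $\mathcal U$ and $u_U\in[q]$. There are $N=q^\nu$ sites of each type, where $\nu=\binom{k-1}{l+1}$. Put
$$\mathrm{Eq}(p)=\{(U,e):\ j\in U,\ \pi_j(e)=u_U\},$$
and let $\mathrm{Var}(p)\subseteq V$ index the unknowns of these equations. A *criterion at $p$* is a tuple
$$i=(p,t,b,\rho),\qquad t\in\mathbb F,\quad b\in(\mathbb F^l)^{\mathrm{Eq}(p)},\quad\rho\in\mathbb F^{\mathrm{Var}(p)}.$$
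We call $t=t(i)$ its *tag*, and write $b_{U,e}(i)$ for the components of $b$. Let $E$ be the set of all criteria. For $X\subseteq E$, let $X_p$ be the part of $X$ at $p$. The largest number of criteria at a site is $\Lambda=R^{O(D)}=q^{o(1)}$.

**Two families of sets.** Let $\Omega=\mathbb F^V\times\prod_p\mathbb F^{\mathrm{Var}(p)}$. For $\alpha=(\tau,(\rho'_p)_p)\in\Omega$ and a site $p=(j,(u_U))$, put $\tau_p=\sum_{U\ni j}\tau_{U,j,u_U}$. For such $\alpha$, and for $\beta=(\mu,(\rho_p)_p)\in\Omega$, define
$$A_\alpha=\big\{(p,\ \tau_p,\ (L\tau)|_{\mathrm{Eq}(p)},\ \rho'_p):\ p\text{ a site}\big\},$$
$$B_\beta=\big\{(p,\ t,\ (c+L\mu)|_{\mathrm{Eq}(p)},\ \rho_p+t\,\mu|_{\mathrm{Var}(p)}):\ p\text{ a site},\ t\in\mathbb F\big\}.$$
Thus $A_\alpha$ has one criterion per site, and $B_\beta$ has one per site and tag. The last component in $B_\beta$ is a secret sharing in the sense of [16]. Two distinct criteria of $B_\beta$ at $p$ determine $\mu|_{\mathrm{Var}(p)}$, while the last component of a single one is masked by $\rho_p$.

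A *conflict* is a set of at most four criteria which is contained in no $B_\beta$.

**The set function.** A *frame* is a tuple $\mathbf e=(e_U)\in H^{\mathcal U}$. It determines one site of each type,
$$p_j(\mathbf e)=\big(j,(\pi_j(e_U))_{U\ni j}\big),$$
and $p_j(\mathbf e)$ is uniform among the sites of type $j$ when $\mathbf e$ is uniform. For criteria $i_1,\dots,i_k$ at these sites, put
$$\delta(\mathbf e;i_1,\dots,i_k)=\sum_{j=1}^kt(i_j)\,g_j+\sum_{U\in\mathcal U}b_{U,e_U}(i_{\min U}).$$

Two frames $\mathbf e,\mathbf e'$ are *$U$-adjacent* if they agree outside component $U$ and $\pi_j(e_U)=\pi_j(e'_U)$ for some $j\in U$. Each frame is $U$-adjacent to at most $kD$ frames, itself included. Let $\mathcal N(\mathbf e,U)$ consist of the sites $p_j(\mathbf e')$ with $j\in U$ and $\mathbf e'$ $U$-adjacent to $\mathbf e$. Let $\operatorname{conf}_{\mathbf e,U}(X)$ be the number of conflicts contained in $X$ whose criteria all lie at sites of $\mathcal N(\mathbf e,U)$.

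With $W=2\Lambda^k$, define $v=v_1+v_2$ by
$$v_1(X)=\mathbb E_{\mathbf e}\sum_{(i_j)\in\prod_{j=1}^kX_{p_j(\mathbf e)}}\varphi\big(\delta(\mathbf e;i_1,\dots,i_k)\big),$$
$$v_2(X)=\mathbb E_{\mathbf e}\sum_{U\in\mathcal U}\big(3+W\operatorname{conf}_{\mathbf e,U}(X)\big)\prod_{j\notin U}|X_{p_j(\mathbf e)}|.$$

**Proposition 3.** *The set function $v$ is $k$-additive, nondecreasing and $l$-monotone, and $v(\emptyset)=0$.*

**Proof.** The masses of $v_1$ lie on sets of size $k$. Those of $v_2$ are nonnegative and lie on sets of sizes between $l$ and $l+4\le k$. It therefore suffices to prove $\partial_Iv(X)\ge0$ for $|I|=l$ and $X\subseteq E\setminus I$.

If two criteria of $I$ have the same type, then $\partial_Iv_1=0$ and we are done. Otherwise, let $U\in\mathcal U$ be the set of types missing from $I$. Only frames whose sites of types outside $U$ are the sites of $I$ contribute to $\partial_Iv_1$. This condition does not involve $e_U$. Fix all the other components so that it holds, and write $e=e_U$.

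The site of type $j\in U$ now depends only on $u=\pi_j(e)$. Call it $(j,u)$, and let $X_{j,u}$ be the part of $X$ at that site. The *sites of $e$* are the $l+2$ sites $(j,\pi_j(e))$ with $j\in U$. The frame contributes
$$\Theta(e)=\sum_{(i_j)\in\prod_{j\in U}X_{j,\pi_j(e)}}\varphi\big(\delta(\mathbf e;i_1,\dots,i_k)\big)$$
to $\partial_Iv_1(X)$, where the remaining $i_j$ are the members of $I$. It contributes at least $3+W\operatorname{conf}_{\mathbf e,U}(X)$ to $\partial_Iv_2(X)$.

Call the unknown $(U,j,u)$ *good* if $X$ has no conflict within the sites of the edges in $\pi_j^{-1}(u)$. Call $e$ good if all unknowns of equation $(U,e)$ are good, and bad otherwise. A bad edge has $\operatorname{conf}_{\mathbf e,U}(X)\ge1$. So it is enough to show
$$\mathbb E_e\Theta(e)\ge-3-W\Pr[e\text{ is bad}]. \tag{4}$$

Call a site $(j,u)$ *crowded* if $|X_{j,u}|\ge2$, and select two criteria of $X$ at each crowded site. If the pair selected at $p$ is not a conflict, then all $\beta$ with $B_\beta$ containing it have the same $\mu|_{\mathrm{Var}(p)}$. We say that $p$ *reveals* these values.

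Consider a good unknown $(U,j,u)$. Every crowded site of an edge in $\pi_j^{-1}(u)$ reveals a value for it. Any two such sites reveal the same value, because their four selected criteria lie in a common $B_\beta$. Denote this value by $\bar\mu_{j,u}$. Set $\bar\mu_{j,u}=0$ if there is no such site or the unknown is not good.

Now let $e$ be a good edge with a crowded site, and let $i\in X$ lie at its site of type $\min U$. The selected pair and $i$ lie in a common $B_\beta$, so
$$b_{U,e}(i)=c_e+\sum_{j\in U}\bar\mu_{j,\pi_j(e)}\,g_j .$$
Every term of $\Theta(e)$ therefore has
$$\delta=c_e+\delta_0+\sum_{j\in U}\xi(i_j). \tag{5}$$
Here $\delta_0$ is the contribution of $I$ to $\delta$, and for $i\in X_{j,u}$,
$$\xi(i)=(t(i)+\bar\mu_{j,u})\,g_j+\sum_{U'\ne U,\ \min U'=j}b_{U',e_{U'}}(i).$$
Neither $\delta_0$ nor $\xi$ depends on $e$.

For every edge $e$, let $\Theta'(e)$ be the inner sum in (2) for this $\delta_0$ and $\xi$, after emptying each $X_{j,u}$ with more than $R$ elements. Define $\Theta''(e)$ in the same way after emptying each $X_{j,u}$ with more than one element. By (2), $\mathbb E_e(\Theta'(e)-\Theta''(e))\ge-2$. There are three cases.

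- If $e$ is good and has a crowded site, then the criteria of $X$ at each of its sites have distinct tags, so there are at most $R$ of them. By (5), $\Theta=\Theta'$. Also $\Theta''=0$.
- If $e$ is good and has no crowded site, then $\Theta'=\Theta''$. The sum $\Theta$ has at most one term, so $\Theta\ge-1$.
- If $e$ is bad, then $\Theta\ge-\Lambda^k$, $\Theta'\le R^k\le\Lambda^k$ and $\Theta''\ge-1$.

In all cases $\Theta\ge\Theta'-\Theta''-1-W\cdot\mathbf 1[e\text{ is bad}]$. Averaging gives (4). □

**Proposition 4.** *We have $v(A_\alpha)\ge R^l$ for all $\alpha$. Moreover, with $\kappa=4|\mathcal U|R^{l-1}$ and some $K=q^{o(1)}$, the vector*
$$y^\beta_i=\frac{\kappa+K\cdot\mathbf 1[i\notin B_\beta]}{N}\qquad(i\in E)$$
*dominates $v$ for every $\beta$.*

**Proof.** On $A_\alpha$, both sums defining $\delta$ equal $\sum_U(L\tau)_{U,e_U}$. The field has characteristic 2, so $\delta=0$. Thus $v_1(A_\alpha)=R^l-1$, and $v_2(A_\alpha)\ge3$.

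Let $X\subseteq B_\beta$. It has no conflicts and at most $R$ criteria per site. For each $U$,
$$\mathbb E_{\mathbf e}\prod_{j\notin U}|X_{p_j(\mathbf e)}|\le R^{l-1}|X|/N. \tag{6}$$
Hence $v_2(X)\le3|\mathcal U|R^{l-1}|X|/N$. To bound $v_1$, fix one set $U$, the other components of the frame, and the criteria of types outside $U$. Equation (5) holds on every edge, with the vector $\mu$ of $\beta$ in place of $\bar\mu$. By (2), $v_1(X)$ is at most the left side of (6). Therefore $v(X)\le\kappa|X|/N$.

For arbitrary $X$, the term of a frame $\mathbf e$ in $v(X)$ has absolute value at most $q^{o(1)}$. It depends only on the part of $X$ at the sites of $\bigcup_U\mathcal N(\mathbf e,U)$. A given site belongs to this union with probability at most $|\mathcal U|kD/N$, since $U$-adjacency is symmetric. So adding one criterion changes $v$ by at most $K/N$, for some $K=q^{o(1)}$. It follows that
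$$v(X)\le v(X\cap B_\beta)+K|X\setminus B_\beta|/N\le y^\beta(X).\qquad\square$$

**Remark 1.** The value $k=2l+2$ arises as follows. The equations have $l$ components, so that the gain $R^l$ exceeds the cost $\kappa=O(R^{l-1})$ of restoring $l$-monotonicity. Each equation has $l+2$ unknowns, so that every nonzero combination of its components involves three of them. Finally, these $l+2$ types must remain free after $l$ derivatives have been taken.

### 3.3. Smoothing positive semidefinite factors

For a function on a Boolean cube, let $T_z$ multiply its Fourier component of degree $j$ by $z^j$. For $0\le\sigma\le1$ we have $T_\sigma Y(x)=\mathbb E\,Y(x')$, where $x'$ is obtained from $x$ by flipping each bit independently with probability $(1-\sigma)/2$. For matrix-valued functions put $\|Y\|_p=(\mathbb E\|Y(x)\|_F^p)^{1/p}$, using the Frobenius norm.

The next proposition is an approximation result of the kind used in [10,13]. We claim no novelty for it, and do not optimize the degree.

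**Proposition 5.** *Let $h\ge2$ be an integer and $r\le2^h$. Let $Y$ map a Boolean cube to symmetric $r\times r$ matrices with $0\preceq Y(x)\preceq\mathrm{Id}$. There is a finite sum $Q=\sum FF^T$, where the $F$ are real matrix polynomials of degree $O(h^7)$, such that*
$$\|T_{1-1/h}Y-Q\|_2\le2^{-h}.$$
*The implied constant is absolute.*

**Proof.** Put $J=28h^2$, $\sigma=(1-1/h)^{1/J}$ and $T=T_\sigma$. Then $1-\sigma\ge1/(hJ)$.

*Step 1: extracting squares.* Start from $Y_0=Y$, and put $f_s=\sqrt{Y_s}$ and $\lambda_s=\mathbb E\operatorname{tr}Y_s$. Call step $s$ *active* if $\|Tf_s\|_2^2\ge\lambda_s/2$, and set
$$Y_{s+1}=\begin{cases}TY_s-(Tf_s)^2&\text{if step }s\text{ is active},\\ TY_s&\text{otherwise.}\end{cases}$$
The matrix $TY_s-(Tf_s)^2$ is a conditional variance, so $0\preceq Y_s\preceq\mathrm{Id}$ throughout. An active step at least halves $\lambda_s$, and an inactive step preserves it.

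Let $\operatorname{Ent}(Y)=-\mathbb E\operatorname{tr}(Y\ln Y)$. By concavity, $0\le\operatorname{Ent}(Y_s)\le\lambda_s\ln(r/\lambda_s)$. For positive semidefinite $P,P'$ with the range of $P$ contained in that of $P'$,
$$\operatorname{tr}(P\ln P-P\ln P'-P+P')\ge\|\sqrt P-\sqrt{P'}\|_F^2 .$$
Indeed, expansion in the two eigenbases reduces this to $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, which follows from $\ln t\ge1-1/t$ at $t=\sqrt{a/b}$. Apply it with $P=Y_s(x')$ and $P'=TY_s(x)$, and average. Since the conditional mean minimizes the quadratic error,
$$\operatorname{Ent}(TY_s)-\operatorname{Ent}(Y_s)\ge\mathbb E\big\|f_s(x')-\sqrt{TY_s(x)}\big\|_F^2\ge\lambda_s-\|Tf_s\|_2^2 .$$

An inactive step thus increases $\operatorname{Ent}$ by more than $\lambda_s/2$. While $\lambda_s>4^{-h-1}$, there can be at most $2\ln(r4^{h+1})\le6h$ consecutive inactive steps. Also, $3h+2$ active steps bring $\lambda_s$ down to $4^{-h-1}$. As $(3h+2)(6h+1)\le J$, we get $\|Y_J\|_2^2\le\lambda_J\le4^{-h-1}$. By construction,
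$$T_{1-1/h}Y=Y_J+\sum_{s<J,\ s\text{ active}}T^{J-s-1}\big[(Tf_s)^2\big]. \tag{7}$$

*Step 2: lowering the degree.* We use a special case of Weissler's inequality [17] and a conformal map, as in [5]. For complex $a,b$ and a uniform sign $x$,
$$\mathbb E|a+bx|^4=|a|^4+|b|^4+4|ab|^2+2\operatorname{Re}(\bar a^2b^2).$$
Replacing $b$ by $zb$ does not increase this quantity if $|1-z^2|\le2(1-|z|^2)$. Applying this to one coordinate at a time shows that $T_z$ is then a contraction on scalar $L_4$.

For $|w|<1$, let $z=z(w)=w/(1+\sqrt{1-w^2})$. Then $|z|<1$ and $2z=w(1+z^2)$, whence
$$|1-z^2|^2=2+2|z|^4-|1+z^2|^2\le2(1-|z|^2)^2 .$$
So $T_{z(w)}$ is such a contraction. For a real function $f$ bounded by 1, expand $T_{z(w)}f=\sum_jw^jf^{(j)}$. Each $f^{(j)}$ is real and has degree at most $j$, because $z(w)$ has real Taylor coefficients and $z(0)=0$. Cauchy's formula gives $\|f^{(j)}\|_4\le1$.

At $w=2\sigma/(1+\sigma^2)$ we have $z(w)=\sigma$ and $1-w\ge1/(2h^2J^2)$. Truncating the series at degree $d$ approximates $Tf$ in $L_4$ within $\eta=w^{d+1}/(1-w)$. Some $d=O(h^7)$ ensures $3Jr^2\eta\le2^{-h-1}$.

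Apply this to each entry of $f_s$. We obtain $F_s$ of degree at most $d$ with $\|F_s-Tf_s\|_4\le r\eta$. Since $\|Tf_s\|_4\le r$, Hölder's inequality gives $\|F_sF_s^T-(Tf_s)^2\|_2\le3r^2\eta$.

Define $Q$ by dropping $Y_J$ in (7) and replacing each $(Tf_s)^2$ by $F_sF_s^T$. The total error is at most $2^{-h}$. Powers of $T$ are averages of translations of the cube, which preserve degrees, so $Q$ has the required form. □

### 3.4. The lower bound

Put $\gamma=R^l/(2k\kappa)=R/(8k|\mathcal U|)$, which exceeds 1 for large $q$. Since $|A_\alpha|=kN$, Proposition 4 gives a nonnegative matrix
$$M(\alpha,\beta)=\gamma\,y^\beta(A_\alpha)-R^l=\frac{\gamma K}{N}\sum_p\Xi_p(\alpha,\beta)-\frac{R^l}{2}, \tag{8}$$
where $\Xi_p$ indicates that the criterion of $A_\alpha$ at $p$ is not in $B_\beta$. The entries of $M$ are at most $\Delta=\gamma Kk=q^{o(1)}$.

**Proposition 6.** *For large $q$, every factorization of $M$ has order at least $2^{h/2}$, where $h=\lfloor q^{1/15}\rfloor$.*

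**Proof.** Identify $\Omega$ with a Boolean cube by writing field elements in bits. Let $d=\Theta(h^7)=o(\sqrt q)$ be a degree bound in Proposition 5. Each $\Xi_p$ depends on at most $d_0=q^{o(1)}\le d$ bits of $\alpha$.

For $\beta=(\mu,(\rho_p)_p)$ and $s\in\mathbb F^V$, define $\alpha(\beta,s)$ by
$$\tau=\mu+s,\qquad\rho'_p=\rho_p+\tau_p\,\mu|_{\mathrm{Var}(p)} .$$
For a function $G$ on $\Omega\times\Omega$, put
$$\widetilde{\mathbb E}\,G=\mathbb E_\beta\,\mathcal L\big(s\mapsto G(\alpha(\beta,s),\beta)\big).$$
This functional has three properties.

(a) It agrees with the uniform average on functions of $\alpha$ alone or of $\beta$ alone. Indeed, $\beta\mapsto\alpha(\beta,s)$ is a bijection for each $s$, and $\mathcal L(1)=1$.

(b) $\widetilde{\mathbb E}\,G^2\ge0$ if $G$ has degree at most $2d$ in $\alpha$, whatever its dependence on $\beta$. For fixed $\beta$, each bit of $\alpha(\beta,s)$ depends on at most $\nu$ unknowns. Since $2d\nu\le\sqrt q/8$, Proposition 2(i) applies.

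(c) $\widetilde{\mathbb E}\,\Xi_p=0$. Indeed, $\Xi_p(\alpha(\beta,s),\beta)=0$ exactly when $Ls=c$ holds on $\mathrm{Eq}(p)$. This set has $\nu D\le\sqrt q/2$ equations, so Proposition 2(ii) applies.

Let $T=T_{1-1/h}$ act on $\alpha$. The function $\Xi_p+d_0/h-T\Xi_p$ is nonnegative and depends on at most $d_0$ bits of $\alpha$. Applying (b) to its square root, and then (c), gives $\widetilde{\mathbb E}\,T\Xi_p\le d_0/h$. By (8), for large $q$,
$$\widetilde{\mathbb E}\,TM\le\Delta d_0/h-R^l/2\le-1. \tag{9}$$

Suppose now that $M$ has a factorization of order $r\le2^h$. By Property 2.3 we can write
$$M(\alpha,\beta)=r\Delta\operatorname{tr}(Y(\alpha)Z(\beta)),\qquad 0\preceq Y,Z\preceq\mathrm{Id}.$$
Let $Y'$ be the orthogonal projection of $TY$ onto degrees at most $2d$. The function $TM$ has degree at most $d_0$ in $\alpha$, so $TM=r\Delta\operatorname{tr}(Y'Z)$. The sum $Q=\sum FF^T$ given by Proposition 5 has degree at most $2d$, so $\|Y'-Q\|_2\le2^{-h}$.

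By (b),
$$\widetilde{\mathbb E}\operatorname{tr}(QZ)=\sum\widetilde{\mathbb E}\,\|F^T\sqrt Z\|_F^2\ge0.$$
Property (b) also gives the Cauchy–Schwarz inequality for functions of degree at most $2d$ in $\alpha$. Together with (a), it yields
$$\big|\widetilde{\mathbb E}\operatorname{tr}((Y'-Q)Z)\big|\le\|Y'-Q\|_2\,\|Z\|_2\le2^{-h}\sqrt r.$$
Hence $\widetilde{\mathbb E}\,TM\ge-r^{3/2}\Delta2^{-h}$. Comparison with (9) gives $r\ge(2^h/\Delta)^{2/3}\ge2^{h/2}$. □

**Proof of Theorem 1.** Take $q=\lfloor n^{1/(\nu+1)}\rfloor$. The construction has at most $kq^\nu\Lambda\le n$ criteria. Add null criteria to reach $n$, and extend $y^\beta$ by zeros. By Proposition 3, $v$ is a capacity of the required kind, up to scaling.

Let $P$ be the set described by a formulation with ratio at most $\gamma$. By Proposition 4 and Property 2.1, $P$ contains the points $(\mathbb 1_{A_\alpha},R^l)$, and the functions $\gamma(y^\beta)^Tx-z$ are nonnegative on $P$. Their values at these points form $M$. By Property 2.2 and Proposition 6, the formulation has size at least $2^{h/2}-1$.

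A description of the core of size $r$ gives one of size $r+n$ for the set of dominating vectors. That set contains the points $y^\beta$, and the functions $y\mapsto\gamma\,y(A_\alpha)-R^l$ are nonnegative on it. Hence $r\ge2^{h/2}-n-1$.

Since $h=n^{\Omega(1)}$ and $\gamma=(\log n)^{\Omega(1)}$, both claims follow for small enough $\varepsilon$. □

Theorem 1 applies to the minimization problem of [12] through the dual capacity $\bar v(S)=1-v(E\setminus S)$. It has the same degree as $v$, it is submodular when $v$ is 2-monotone, and $C_{\bar v}(x)=1-C_v(\mathbb 1_E-x)$ on $[0,1]^n$. Taking $l=2$ gives the following.

**Corollary 1.** *There is $\varepsilon>0$ such that, for all large $n$, some 6-additive submodular capacity $\bar v$ on $n$ criteria has no description of the epigraph of $C_{\bar v}$ over $[0,1]^n$ of size less than $2^{n^\varepsilon}$.*

**Remark 2.** After multiplication by the number of frames, the Möbius masses of $v_1+v_2$ are integers bounded by a polynomial in $n$. These capacities therefore have encodings of polynomial length. The only random choices in their construction are those of Proposition 1.

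## 4. Compact approximate formulations

In this section $v$ is any $l$-monotone, $k$-additive capacity with $l\ge2$ and $k\le2l$.

### 4.1. The linear formulation (CF4) and the semidefinite formulation (CF5)

For $K\subseteq E$ with $|K|=l$, put
$$D_K(u)=\sum_{A\supseteq K}\frac{m(A)}{\binom{|A|}{l}}\,u_{A\setminus K}=l\int_0^1(1-\theta)^{l-1}\,\partial_Kv(\theta u)\,d\theta .$$
By (1), $D_K\ge0$ on $[0,1]^n$. Moreover,
$$v(u)=\sum_{1\le|S|<l}m(S)\,u_S+\sum_{|K|=l}u_KD_K(u). \tag{10}$$

For each $j\in K$ we have $u_KD_K(u)\le u_jD_K(u)$, and the right side has degree at most $k-l+1$. This is the inequality behind (CF1) in [12], with the polynomial $D_K$ in place of a nonnegative Möbius mass. We replace each monomial $u_S$ by a variable $y_S$. For $k\le2l-1$, only sets with $1\le|S|\le l$ occur, and we obtain
$$(\mathbf{CF4})\quad\begin{cases}\text{Maximize }\displaystyle\sum_{1\le|S|<l}m(S)\,y_S+\sum_{|K|=l}z_K\\[2mm] \text{s.t.:}\\ z_K\le\displaystyle\sum_{A\supseteq K,\ |A|\le k}\frac{m(A)}{\binom{|A|}{l}}\,y_{(A\setminus K)\cup\{j\}}&(|K|=l,\ j\in K)\\[2mm] 0\le y_S\le x_i&(|S|\le l,\ i\in S).\end{cases}$$

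For $k=2l$, variables $y_S$ with $|S|=l+1$ also occur. Formulation **(CF5)** is the same program with the additional constraints
$$\big(y_{B\cup\{s,t\}}\big)_{s,t\in E\setminus B}\succeq0\qquad(|B|=l-1). \tag{11}$$

Both programs have size $O(n^l)$. To put them in the form of Definition 1, add $0\le x\le1$ and require $z$ to be at most the objective.

**Theorem 2.** *For every $l\ge2$ there is a constant $\gamma_l$ with the following property. Let $v$ be an $l$-monotone, $k$-additive capacity and let $x\in\mathbb R^n_+$. The optimal value of* (CF4) *if $k\le2l-1$, and of* (CF5) *if $k=2l$, lies between $C_v(x)$ and $\gamma_lC_v(x)$.*

### 4.2. The approximation ratio

Number the criteria so that $x_1\ge\dots\ge x_n$. Let $\mathbb 1_{<i}$ be the characteristic vector of $[i-1]$, and put $\Delta_i=\partial_iv(\mathbb 1_{<i})$. By Property 2.1, $C_v(x)=\sum_ix_i\Delta_i$.

For each $K$, keep only the constraint with $j=\max K$. In each of its terms, write $L=K\setminus\{j\}$, $i=\max A$ and $(A\setminus K)\cup\{j\}=J\cup\{i\}$ with $J\subseteq[i-1]$. Then $|A|=|J|+l$. Summing over $K$, every feasible solution satisfies
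$$\sum_{|K|=l}z_K\le\sum_{i=1}^n\ \sum_{J\subseteq[i-1],\ |J|\le k-l}\frac{c_{i,J}}{\binom{|J|+l}{l}}\;y_{J\cup\{i\}}, \tag{12}$$
where
$$c_{i,J}=\sum_{j\in J\cup\{i\}}\ \sum_{L\subseteq[j-1]\setminus J,\ |L|=l-1}m(J\cup L\cup\{i\}).$$

These coefficients can have either sign. To bound them, choose $\Gamma=\Gamma(l)\ge1$ as follows: every polynomial in two variables of degree at most $2l$, with values in $[0,1]$ on $[0,\frac12]^2$, has all coefficients at most $\Gamma$ in absolute value. Such a constant exists by equivalence of norms in finite dimension.

**Proposition 7.** *Fix $i$. For $B\subseteq[i-1]$ with $|B|\le l-2$, put $\omega_B=\partial_{B\cup\{i\}}v(\mathbb 1_{<i})$. Then:*

*(i) $0\le m(B\cup\{i\})\le\omega_B$, and $\sum_{|B|=b}\omega_B\le\Gamma\Delta_i$ for each $b\le l-2$;*

*(ii) for all integers $e\ge0$ and all $a\in[0,1]^n$,*
$$\Big|\sum_{S\subseteq[i-1]\setminus B,\ |S|=e}c_{i,B\cup S}\,a_S\Big|\le l\,\Gamma\,\omega_B .$$

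**Proof.** Let $P$ be $\partial_{B\cup\{i\}}v$ with the variables outside $[i-1]$ set to 0. Since $|B|+2\le l$, condition (1) shows that $P$ is nonnegative and nondecreasing on the unit cube. Its maximum is $\omega_B$, and $P(0)=m(B\cup\{i\})$.

The polynomial $\theta\mapsto\partial_iv((1-\theta)\mathbb 1_{<i})$ takes values in $[0,\Delta_i]$ on $[0,1]$. Its coefficient of $\theta^b$ is $(-1)^b\sum_{|B|=b}\omega_B$. This proves (i).

For (ii), split the sum according to the index $j$ in the definition of $c_{i,B\cup S}$. The contribution of a fixed $j\in B\cup\{i\}$ is the coefficient of $\eta^e\theta^{l-1}$ in $P(\eta a+\theta\mathbb 1_{<j})$. Its absolute value is at most $\Gamma\omega_B$, and there are at most $l-1$ such indices.

Indices $j\in S$ occur only when $e\ge1$. Their total contribution is the coefficient of $\eta^{e-1}\theta^{l}$ in
$$\sum_{j<i}a_j\,\theta\,\partial_jP(\eta a+\theta\mathbb 1_{<j})=\sum_{j<i}a_j\big[P(\eta a+\theta\mathbb 1_{<j+1})-P(\eta a+\theta\mathbb 1_{<j})\big].$$
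For $\eta,\theta\in[0,\frac12]$, the brackets are nonnegative and their sum telescopes to at most $\omega_B$. So this contribution is also at most $\Gamma\omega_B$ in absolute value. □

**Proof of Theorem 2.** Let $u^t$ be the characteristic vector of $\{i:x_i\ge t\}$, and set
$$y_S=\int_0^\infty u^t_S\,dt,\qquad z_K=\int_0^\infty u^t_KD_K(u^t)\,dt .$$
The linear constraints hold because $D_K\ge0$. Each matrix in (11) is an integral of positive semidefinite matrices. By (10), the objective equals $C_v(x)$. This proves the lower bound.

Conversely, take any feasible solution. By Proposition 7(i), the first sum in the objective is at most $(l-1)\Gamma\sum_ix_i\Delta_i$.

In (12), fix $i$ and the cardinality $d=|J|\le k-l$. Put $b=\min(d,l-2)$ and $e=d-b$. Then $e\le2$, and $e=2$ occurs only when $k=2l$. We have
$$\sum_{|J|=d}c_{i,J}\,y_{J\cup\{i\}}=\binom db^{-1}\sum_{|B|=b}\Sigma_B,\qquad\Sigma_B=\sum_{S\subseteq[i-1]\setminus B,\ |S|=e}c_{i,B\cup S}\,y_{B\cup S\cup\{i\}},$$
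where $J$ and $B$ range over subsets of $[i-1]$. Write $M_B=l\Gamma\omega_B$. We claim that $\Sigma_B\le24M_Bx_i$.

If $e\le1$, Proposition 7(ii) shows that the absolute values of the coefficients in $\Sigma_B$ sum to at most $2M_B$. All its variables lie in $[0,x_i]$, and the claim follows.

If $e=2$, write the quadratic form in Proposition 7(ii) as $a^TGa$, with $G$ symmetric and zero on the diagonal. For $a,a'\in[0,1]^n$ and $\bar a=(a+a')/2$,
$$2a^TGa'=4\bar a^TG\bar a-a^TGa-a'^TGa'.$$
Hence $|a^TGa'|\le3M_B$ for such vectors, and $|a^TGa'|\le12M_B$ for sign vectors. The matrix (11) for the set $B\cup\{i\}$ is positive semidefinite, and its diagonal entries are at most $x_i$. Property 2.4 now gives the claim.

By Proposition 7(i), each pair $(i,d)$ therefore contributes at most $24\,l\,\Gamma^2x_i\Delta_i$ to (12). There are at most $l+1$ values of $d$. The objective is thus at most $\gamma_lC_v(x)$, with $\gamma_l=25\,l(l+1)\Gamma^2$. □

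## 5. Conclusions

For fixed $l\ge2$, the Choquet integrals of $k$-additive $l$-monotone capacities have compact semidefinite formulations with constant ratio when $k\le2l$, and linear ones when $k\le 2l-1$. For $k\ge2l+2$, some of them require size $2^{n^\varepsilon}$ at every constant ratio. In particular, every 4-additive convex capacity admits a compact constant-factor semidefinite approximation, and some 6-additive ones do not. Thus a short Möbius description and polynomial-time solvability do not guarantee that the column-generation approach of [12] can be replaced by a compact model.

The constants $\gamma_l$ are large, and we make no claim about the practical performance of (CF4) and (CF5). The results above do not decide whether a constant ratio is possible for $k=2l+1$, or whether linear constraints suffice for $k=2l$. They also do not decide the existence of exact compact formulations for $l+2\le k\le2l+1$, the first case being that of quartic submodular functions.
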